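# Power-Law Mutual Information and Universality of Shift-Equivariant Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences generated by Transformers show slow power-law mutual information. This has been explained by analogy with critical long-range spin chains, but criticality normally requires tuning. We prove that a symmetry can replace the tuning. We study Transformers of any depth and width with Gaussian output, attention bias $-\alpha\ln(\text{distance})$, and a normalization that makes them equivariant under shifts of the data. For $1<\alpha<3/2$ and **all** weights, the mutual information cannot decay faster than $\tau^{-(6-4\alpha)}$. Under an explicit bound on the gain of the network, which holds on an open set of weights, the centered sequence becomes stationary and $I(\tau)\sim A\tau^{-(6-4\alpha)}$ with $A>0$. The exponent is independent of the weights, depth, activations and sampling noise, and takes every value in $(0,2)$ as $\alpha$ varies. The threshold $3/2$ is sharp. Without the symmetry, the same networks have $I(\tau)=O(\tau^{-2\alpha})$.

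## 1 Introduction

An autoregressive model is specified through its conditional distributions, but its long-range behavior is a property of the joint distribution. A basic statistic of the latter is the mutual information $I(\tau)$ between two elements at distance $\tau$. It decays exponentially in mixing Markov and hidden Markov models, and like a power of $\tau$ in natural language [2].

Shen [1] used this statistic to compare neural architectures. That work proved exponential decay for linear recurrent neural networks (RNNs) with Gaussian output, and observed power laws in Transformers. It attributed the difference to the resemblance between attention and Dyson's long-range Ising chain [3], and left open the universality classes of nonlinear models.

Long-range coupling is only part of an explanation. If attention decays like $k^{-\alpha}$ with $\alpha>1$, a contracting network has $I(\tau)=O(\tau^{-2\alpha})$, as we show below. This is faster than $\tau^{-2}$, whereas the exponent measured on WikiText-2 in [1] is about $0.3$. Such slow decay suggests a critical system. The question is what can keep a nonlinear network critical while its weights vary.

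In this paper we show that a continuous symmetry can. We combine two ingredients already in use. The first is a logarithmic attention bias [4]. The second is the practice, common in time-series models, of subtracting a reference level from the context and adding it back to the output [5, 6]. For these networks we prove a lower bound on mutual information for all weights, and matching exact asymptotics on an open set of weights. The lower bound comes from the symmetry alone. The exact result requires showing that the nonlinear layers average out at large distances.

## 2 Related Work

**Memory of Sequence Models** Zhao et al. [7] give conditions under which nonlinear RNNs have short memory. For Transformers without a decaying attention bias, the long-context limit has been described by a first-order Markov chain [8] and, in a simplified model, by a differential equation for token frequencies [9]. Power laws have been obtained for the effect of a prompt on hidden states [10] and for Jacobians of attention in a feedback path [11]. These results do not give the stationary mutual information of generated sequences. Tree grammars produce power laws without tuning by a different mechanism [2, 12].

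**Long-Memory Processes** When the network in our model is switched off, a linear autoregression with coefficients summing to one remains. This case is known. It is a relative of fractional integration [13] and is treated in [14]. Hammond and Sheffield [15] found the same threshold and covariance exponent in an urn model whose conditional mean is also linear. The standard theory of nonlinear autoregressions of infinite order assumes a strict contraction [16], which our symmetry forbids. The value $\alpha=3/2$ also corresponds to the square-summability condition of Johansson and Öberg [17].

**Symmetry and Homogenization** That symmetries and conservation laws produce power laws without tuning is a classical idea in physics [18, 19]. Iqbal et al. [20] use Goldstone modes to improve information propagation in neural networks. Our lower bound is an argument of Mermin–Wagner type [18]. Our exact result follows the strategy of Naddaf and Spencer [21], who represent correlations by a random walk and then homogenize it. Their walk is reversible and ours is not, so we use barrier and oscillation arguments from nonlocal equations [22].

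We know of no earlier proof that a deep nonlinear Transformer generates stationary power-law mutual information with an exponent below two on an open set of weights.

## 3 Mutual Information

The mutual information $I(X;Y)$ is the relative entropy of the joint law of $(X,Y)$ with respect to the product of its marginals. Generation has a starting time, so we do not assume stationarity. We define
$$I(\tau)=\limsup_{n\to\infty}I(x_n;x_{n+\tau})\in[0,\infty].\tag{1}$$
For stationary sequences this is the auto-mutual information of [1]. A deterministic trend does not affect it.

## 4 Self-Attention Networks

### 4.1 Shift-Equivariant Transformers

Fix $\alpha>1$ and $\sigma>0$, and let $w_k=k^{-\alpha}/\zeta(\alpha)$ for $k\ge1$. Tokens are real numbers, and $x_t=0$ for $t\le0$. For $t\geq1$,
$$x_t=o_t+\sigma\xi_t,\qquad o_t=m_t+G(x_{t-1}-m_t,\;x_{t-2}-m_t,\ldots),\tag{2}$$
where the $\xi_t$ are independent standard Gaussians. The *anchor* $m_t$ is either the weighted mean $\sum_kw_kx_{t-k}$ or the last value $x_{t-1}$.

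The function $G$ is a causal Transformer of depth $D$. Given an anchor value $m$, it computes
$$h^0_s=\mathrm{Emb}(x_s-m),\qquad h^\ell_s=\Phi_\ell\Big(h_s^{\ell-1},\ \sum_{k\ge1}w_kK_\ell(h_s^{\ell-1},h^{\ell-1}_{s-k+1})\Big),\tag{3}$$
and returns $U\cdot h^D_{t-1}+U_0$. The maps $\Phi_\ell,K_\ell$ are smooth. The embedding and all its derivatives are bounded, as for an affine map followed by layer normalization.

To obtain the usual architecture, let $K_\ell$ list $e^{\text{score}}$ and $e^{\text{score}}\times\text{value}$ for every head. Let $\Phi_\ell$ form the softmax ratios and apply the residual connections, layer normalization with positive $\epsilon$, and a feed-forward block with smooth activation. The factor $w_k$ is the attention bias $-\alpha\ln k$.

All hidden states lie in compact sets, and $\sum_{i=1}^kw_iw_{k+1-i}\le Cw_k$. Induction on $\ell$ therefore gives, for every $n\ge0$,
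$$|\partial_m^nh^\ell_s|\le C_n,\qquad\Big|\frac{\partial(\partial^n_mh_s^\ell)}{\partial x_{s-k+1}}\Big|\le C_nw_k,\qquad|G(z)-G(z')|\le C\sum_kw_k\min(1,|z_k-z'_k|).\tag{4}$$
In particular the *gain*
$$\eta=\sup_{z,k}\,|\partial_kG(z)|/w_k$$
is finite. Adding a constant to the whole context adds the same constant to $o_t$. Hence the sensitivities $p_t(k)=\partial o_t/\partial x_{t-k}$ satisfy, for all weights,
$$\sum_kp_t(k)=1,\qquad|p_t(k)|\le Cw_k.\tag{5}$$

### 4.2 Arbitrary Weights

**Theorem 1.** *Consider (2) with either anchor and arbitrary weights.*

*(a) If $1<\alpha<3/2$, there is $c>0$ such that for all large $n$,*
$$\frac1n\sum_{\tau=1}^n\min\big(1,\sqrt{I(\tau)}\big)\ge c\,n^{-(3-2\alpha)}.$$
*In particular $\limsup_{\tau\to\infty}\tau^{6-4\alpha}I(\tau)>0$.*

*(b) If $\alpha\ge3/2$, the marginals spread out: $\sup_u\mathbb P(|x_n-u|\le1)\to0$. Moreover $I(\tau)=\infty$ for every $\tau$.*

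The proof is in Appendix A. By (5), gradually raising a stretch of $n$ tokens has Fisher information only $O(n^{3-2\alpha})$. The Cramér–Rao inequality then forces the level of the stretch to fluctuate much more than an average of weakly dependent variables can.

### 4.3 Exact Scaling

For $1<\alpha<3/2$ put
$$\eta_\alpha=\frac{\Gamma(2-\alpha)^2}{2\,\Gamma(3-2\alpha)}.$$

**Theorem 2.** *Let $1<\alpha<3/2$, use the weighted mean as anchor, and suppose $\eta<\eta_\alpha$. For every $\sigma>0$, the sequence $(x_{n+t}-\mathbb Ex_n)_t$ converges in law as $n\to\infty$ to a stationary ergodic process $(y_t)$. The limit in (1) exists and equals $I(y_0;y_\tau)$. There is $B\in(0,\infty)$ such that, as $\tau\to\infty$,*
$$\mathrm{Cov}(y_0,y_\tau)\sim B\,\tau^{-(3-2\alpha)},\qquad I(\tau)\sim\tfrac12\mathcal J^2B^2\,\tau^{-(6-4\alpha)}.$$
*Here $\mathcal J=\int(\pi')^2/\pi\in(0,\infty)$ is the Fisher information of the density $\pi$ of $y_0$.*

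We have $\eta\le C|U|$, with $C$ locally bounded in the other weights. So the hypothesis holds on an open set of weights, and any choice of hidden weights is allowed once the readout $U$ is scaled appropriately. The exponent $0.3$ corresponds to $\alpha=1.425$, where $\eta_\alpha\approx0.19$.

We sketch the argument here and give the full proof in Appendix B. The gain condition makes $p_t$ a probability distribution. The response $\sigma^{-1}\partial x_t/\partial\xi_s$ is then the probability that a random walk, jumping backward in time according to $p$, passes from $t$ through $s$. A worst-case estimate gives a power-law bound whose exponent deteriorates with $\eta$. This bound still implies a law of large numbers for the distant context. As a result, the tail of $p_t$ is asymptotically a multiple of the tail of $w$. Using this fact in the walk gives the sharp response $(t-s)^{\alpha-2}$, with the weights entering only through a random prefactor. Finally, the shared distant past acts on $y_0$ and $y_\tau$ as a small common shift, which explains the Fisher information.

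### 4.4 Removing or Replacing the Symmetry

The attention bias alone does not produce the slow decay.

**Proposition 3.** *If $m_t$ is replaced by $0$ in (2) and $\eta<1$, then $I(\tau)=O(\tau^{-2\alpha})$.*

A rotation symmetry can play the role of the shift. Consider unit vectors $v_t\in\mathbb R^2$ with $v_t=(1,0)$ for $t\le0$. To generate $v_t$, compute the attention output $\sum_kw_kv_{t-k}$, normalize it to unit length, and rotate it by the angle $\sigma\xi_t$. This model has no anchor.

**Proposition 4.** *For $1<\alpha<3/2$ there are $c>0$ and a network satisfying the hypotheses of Theorem 2 such that, for all $\sigma$ and $n$, we have $v_t=(\cos x_t,\sin x_t)$ for all $t\le n$ with probability at least $1-2ne^{-c/\sigma^2}$.*

Both propositions are proved in Appendix C.

## 5 Discussion

Theorem 2 identifies a universality class of nonlinear sequence models. Depth, width, activations and weights affect the amplitude of the mutual information. Its exponent is fixed by the symmetry and the range of attention. In physical terms, the level of the sequence is a Goldstone mode, and the first identity in (5) prevents any choice of weights from giving it a mass.

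The results also make the Ising analogy more precise. When $G=0$, the negative log-likelihood is proportional to $\sum_t(x_t-\sum_kw_kx_{t-k})^2$ up to a constant. At low frequency this quadratic form behaves like $|\omega|^{2\alpha-2}$, as does an equilibrium coupling with decay exponent $2\alpha-1$. Dyson's threshold $2$ thus becomes $3/2$ for causal attention.

The results have limits. The logarithmic bias and the symmetry are assumptions on the architecture, and we do not claim that trained language models have them. The tokens fed back to the network are real-valued. For large gain we prove only the lower bound. Proposition 4 covers exponentially long times, and we do not know whether rotational order persists forever.

## 6 Conclusion

A shift-equivariant Transformer with logarithmic attention bias cannot have rapidly decaying mutual information, whatever its weights. On an open set of weights the decay is exactly of order $\tau^{-(6-4\alpha)}$, at every level of sampling noise. Long-range attention together with one continuous symmetry therefore suffices for slow power laws without fine-tuning.

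## A Lower Bound for Arbitrary Weights

Throughout the appendices, $d=\alpha-1$ and $T(j)=\sum_{k>j}w_k\asymp j^{-d}$. The positive constants $c,C$ may change from line to line. This section proves Theorem 1. Put $Q_t=\sup_u\mathbb P(|x_t-u|\le1)$.

**Spreading Marginals** We first show that the increments $x_t-x_{t-1}$ are bounded in $L^2$. The sequence $\varepsilon_t=x_t-m_t$ is bounded in $L^2$ because $G$ is bounded. This settles the last-value anchor.

For the weighted mean, $T$ is positive and log-convex with $T(0)=1$. Kaluza's theorem [23] states that for such a sequence, $1/\sum_jT(j)z^j=1-\sum_{i\ge1}a_iz^i$ with all $a_i\ge0$. Letting $z\uparrow1$ gives $\sum a_i\le1$. Since $(1-z)\sum_jT(j)z^j=1-\sum_kw_kz^k$, we obtain $x_t-x_{t-1}=\varepsilon_t-\sum_ia_i\varepsilon_{t-i}$, which is bounded in $L^2$.

For each $\tau$ there is therefore an $R$ such that $|x_{n+\tau}-x_n|\le R$ has probability at least $1/2$ for all $n$. Under the product of the marginals this event has probability at most $(R+1)Q_n$. By data processing,
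$$\liminf_nQ_n=0\quad\Longrightarrow\quad I(\tau)=\infty\text{ for every }\tau.\tag{6}$$

**Integration by Parts** Let $\psi$ be a deterministic sequence vanishing for $t\le0$. Let $f(x_1,\dots,x_N)$ be smooth and bounded with bounded gradient. Integrating by parts against the density of $(x_1,\dots,x_N)$ and using (5) gives
$$\mathbb E\sum_t\psi_t\partial_tf=\mathbb E[fS],\qquad S=\frac1\sigma\sum_{t=1}^N\xi_t\sum_kp_t(k)(\psi_t-\psi_{t-k}).$$
The summands of $S$ are martingale differences. Hence
$$\Big(\mathbb E\sum_t\psi_t\partial_tf\Big)^2\le C\,\mathrm{Var}(f)\sum_{t\le N}\Big(\sum_kw_k|\psi_t-\psi_{t-k}|\Big)^2.\tag{7}$$
We use the ramps $\psi^{(n)}_t=(1-(N-t)/n)_+$ with $n\le N$. Choose $u_t$ with $\mathbb P(|x_t-u_t|\le1)\ge Q_t/2$.

**Proof of (b)** Here $w_k\le Ck^{-3/2}$, so the inner sum in (7) for $\psi^{(n)}$ is at most $Cn^{-1/2}\mathbf 1_{t>N-n}$. Take $\psi=M^{-1}\sum_{i=1}^M\psi^{(2^i)}$. Its inner sum is at most $CM^{-1}(1+N-t)^{-1/2}\mathbf 1_{N-t<2^M}$. With $f=\tanh(x_N-u_N)$, inequality (7) gives $Q_N^2\le C/M$ for $N\ge2^M$. Thus $Q_N\to0$, and (6) applies.

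**Proof of (a)** By (6) we may assume $\liminf Q_t>0$. Take $\psi=\psi^{(2n)}$ and $f=\sum_{N-n<t\le N}\tanh(x_t-u_t)$. The inner sum in (7) is at most $Cn^{-d}\mathbf 1_{t>N-2n}$. So $\mathrm{Var}(f)\ge cn^{1+2d}$ for all large $N$.

By Pinsker's inequality, the covariance of the summands of $f$ at times $s\neq t$ is at most $\min(1,\sqrt{2I(x_s;x_t)})$. Letting $N\to\infty$ gives
$$cn^{1+2d}\le n+2\sqrt2\,n\sum_{\tau=1}^n\min(1,\sqrt{I(\tau)}).$$
Since $d>0$, this proves (a). ∎

## B Exact Scaling of Mutual Information

The proof of Theorem 2 has five steps:

1. Bound the response for the worst possible context.
2. Construct the stationary limit.
3. Average the network over the distant context.
4. Find the exact asymptotics of the response.
5. Compute the mutual information.

**Problem Setup** Now $0<d<1/2$. We use two standard facts about square-integrable functions of independent standard Gaussians with square-integrable gradients.

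- **(G1)** [24] We have $\mathrm{Var}f\le\mathbb E|\nabla f|^2$. If $|\nabla f|\le L$, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-u^2/2L^2}$. In that case $f$ also has the law of an $L$-Lipschitz function of a single standard Gaussian, by the isoperimetric inequality.
- **(G2)** [25] We have $\mathrm{Cov}(f,g)=\int_0^1\mathbb E[\nabla f(\xi)\cdot\nabla g(\xi^u)]\,du$, where $\xi^u=u\xi+\sqrt{1-u^2}\,\xi'$ and $\xi'$ is an independent copy of $\xi$.

For $0<e<1$, let $b^e_j=(1+j)^{-e}$ for $j\ge0$ and $b_j^e=0$ for $j<0$. The beta integral gives
$$\int_0^1u^{-1-d}\big((1-u)^{-e}-1\big)du=\frac{1-\gamma(e)}d,\qquad\gamma(e)=\frac{\Gamma(1-d)\Gamma(1-e)}{\Gamma(1-d-e)}.$$
In particular $2\eta<2\eta_\alpha=\gamma(d)<1$. The Riemann sum with mesh $1/(j+1)$ approximates this integral with error $O(j^{d-1}+j^{e-1})$. Adding the terms $k>j$ yields
$$\sum_kw_k(b^e_{j-k}-b^e_j)=-\frac{\gamma(e)}{d\,\zeta(\alpha)}\,j^{-e-d}+O(j^{-1-e}+j^{-1-d}).\tag{8}$$

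Call a kernel $p$ *admissible* if, for each $t$, we have $\sum_kp_t(k)=1$ and the ratios $p_t(k)/w_k$ lie in an interval of length $2\eta$. The supremum $\lambda_t$ of these ratios lies in $[1,1+2\eta]$, and
$$(1-2\eta)\lambda_tw_k\le p_t(k)\le\lambda_tw_k.\tag{9}$$
The sensitivities $p_t(k)=w_k(1-\sum_i\partial_iG)+\partial_kG$ are admissible. So are averages of admissible kernels. By the mean value formula, the difference of two solutions of (2) driven by the same noise therefore obeys a linear recursion with an admissible kernel.

Let $r(t,s)$ be the probability that the walk started at $t$, which jumps from $v$ to $v-k$ with probability $p_v(k)$, visits $s$. Differentiating (2) gives $\partial x_t/\partial\xi_s=\sigma r(t,s)$. For fixed $s$ write
$$r_j=r(s+j,s),\qquad\mathcal LV_j=\sum_kp_{s+j}(k)(V_{j-k}-V_j).$$
Then $\mathcal Lr_j=0$ for $j\ge1$. Induction on $j$ gives a *comparison principle*: if $V_j\ge0$ for $j\le n$ and $\mathcal LV_j\le0$ for $j>n$, then $V\ge0$ everywhere.

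**Step 1: Worst-Case Response**

**Lemma 5.** *There is $a\in(d,1)$ such that, uniformly over admissible kernels and $j\ge1$,*
$$r(t,t-j)\le Cj^{-a},\qquad cj^d\le\sum_{i=0}^jr(t,t-i)\le Cj^d,\qquad\sum_{i\ge j}r(t,t-i)^2\le Cj^{d-a}.$$

*Proof.* Choose $a>d$ with $\gamma(a)>2\eta$. In $\mathcal Lb^a_j$ the terms $k\le j$ are positive and the others are negative. By (9) and (8),
$$\mathcal Lb^a_j\le\lambda_{s+j}\Big[\sum_kw_k(b^a_{j-k}-b^a_j)+2\eta T(j)b^a_j\Big]=\lambda_{s+j}\,\frac{2\eta-\gamma(a)+o(1)}{d\,\zeta(\alpha)}\,j^{-a-d}.$$
This is negative beyond a fixed $j$. Since $r\le1$, comparison with $Cb^a$ gives the first bound.

The middle sum is the expected number of steps needed to leave $[t-j,t]$. Each step leaves with probability at least $cT(j)$, which gives the upper bound. The step lengths truncated at $j$ must sum to at least $j$, and each has conditional mean at most $Cj^{1-d}$. This gives the lower bound. The last bound follows from the first two by summing over dyadic ranges. ∎

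**Lemma 6.** *Suppose $\Delta_t=\sum_kp_t(k)\Delta_{t-k}+f_t$ for $t\le0$, where $p$ is admissible and $|\Delta_{-k}|=O(\ln k)$. Then $f$ cannot have constant sign and be bounded away from zero. If $f=0$, then $\Delta$ is constant.*

*Proof.* Start the walk at $t\in[-n,0]$ and stop it below $-2n$. It stops at $-k$ with probability $H_t(k)=\sum_{v=-2n}^tr(t,v)p_v(v+k)$. Lemma 5 gives
$$H_t(k)\ge c/n\quad(2n<k\le3n),\qquad H_t(k)\le Cn^dk^{-1-d}\quad(k\ge4n).$$
We have $\Delta_t=\sum_kH_t(k)\Delta_{-k}+\sum_{v=-2n}^tr(t,v)f_v$. The first sum is $O(\ln n)$. If $f$ had constant sign and were bounded away from zero, the second would have size at least $cn^d$. This is impossible at $t=0$ for large $n$.

Now let $f=0$, and let $\omega(n)$ be the oscillation of $\Delta$ on $[-n,0]$. The laws $H_t$ share a common part of mass $c$. So for every integer $M\ge4$,
$$\omega(n)\le(1-c)\,\omega(Mn)+Cn^d\sum_{k>Mn}k^{-1-d}\omega(k).$$
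For $0<\epsilon\le d/2$, the finite number $\Omega=\sup_nn^{-\epsilon}\omega(n)$ thus satisfies $\Omega\le M^\epsilon(1-c+CM^{-d})\Omega$. Taking $M$ large and then $\epsilon$ small gives $\Omega=0$. ∎

**Step 2: Stationary Limit** Extend the noise to all $t\in\mathbb Z$. Let $X_n$ be the value at time $0$ of the run that is zero up to time $-n$. It has the law of $x_n$. Write $\mu_n=\mathbb Ex_n$. Lemma 5 gives $|\nabla X_n|\le C\sigma$, so the variables $X_n-\mu_n$ are uniformly sub-Gaussian.

The runs defining $X_n$ and $X_{n+1}$ agree before time $-n$ and obey the same recursion after it. Hence
$$|X_{n+1}-X_n|\le C(1+|\xi_{-n}|)(1+n)^{-a}.\tag{10}$$
In particular $\mu_{n+1}-\mu_n\to0$. The numbers $\beta_n=\mu_n-\sum_kw_k\mu_{n-k}$ are expectations of $G$, so they are bounded. Also $\beta_{n+1}-\beta_n\to0$.

By (G1) and Lemma 5, $X_n$ is within $Cj^{(d-a)/2}$ in $L^2$ of its conditional expectation given $\xi_{-j},\dots,\xi_0$. These conditional expectations are uniformly Lipschitz. By the Arzelà–Ascoli theorem, $(X_n-\mu_n)$ is precompact in $L^2$.

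Take a subsequence along which $X_n-\mu_n\to f(\xi_0,\xi_{-1},\dots)$ and $\beta_n\to\beta$. Set $y_t=f(\xi_t,\xi_{t-1},\dots)$. This process is stationary, ergodic, centered and sub-Gaussian. By (10), the value of the run at each fixed time $t$, minus $\mu_n$, tends to $y_t$ in $L^2$. Since the variances are bounded, its anchor minus $\mu_n$ tends to $\bar m_t=\sum_kw_ky_{t-k}-\beta$. The last bound in (4) gives
$$y_t=\bar m_t+G(y_{t-1}-\bar m_t,\;y_{t-2}-\bar m_t,\dots)+\sigma\xi_t.\tag{11}$$

Let $(y',\beta')$ be another subsequential limit. Almost surely $\Delta=y-y'$ satisfies the hypotheses of Lemma 6, with $f_t$ equal to $\beta'-\beta$ times a number in $[1-\eta,1+\eta]$. So $\beta'=\beta$ and $\Delta$ is constant in time. Being ergodic and centered, $\Delta$ vanishes. The whole sequence therefore converges.

The density of $(x_n,\dots,x_{n+\tau})-\mu_n$ is the expectation, over the earlier tokens, of a product of $\tau+1$ Gaussian densities. By the convergence just proved it converges pointwise, and hence in $L^1$. Its one- and two-dimensional marginals are uniformly bounded and have bounded second moments, so their differential entropies converge. Thus $I(x_n;x_{n+\tau})\to I(y_0;y_\tau)$.

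From now on $o$, $p$ and $r$ refer to the stationary process (11). We still have $\partial y_t/\partial\xi_s=\sigma r(t,s)$.

**Step 3: Averaging the Distant Context** Put $\kappa=\min(d,(a-d)/8)$.

**Lemma 7.** *There are stationary sequences $\theta_t\in[1-2\eta,1+2\eta]$ and $Y_t\ge1$, with $Y_t$ having all moments, such that*
$$\Big|\sum_{k>j}\big(p_t(k)-\theta_tw_k\big)\Big|\le Y_t\,j^{-d-\kappa/2}\qquad(j\ge1).$$

*Proof.* Let $f_t=f(y_t,y_{t-1},\dots)$ be bounded with $|\partial f_t/\partial y_{t-k+1}|\le Cw_k$. We claim that for every $q<\infty$,
$$\Big\|\sum_{k>j}w_k(f_{t-k+1}-\mathbb Ef_0)\Big\|_q\le C_q\,j^{-d-\kappa}.\tag{12}$$
The derivative of this sum in $\xi_s$ is at most $C\sum_{k>j}w_kr(t-k+1,s)$. Split $r$ at lag $n=\lceil j^{1/4}\rceil$, and take the $\ell^2$ norm in $s$. The short lags contribute at most $Cn(\sum_{k>j}w_k^2)^{1/2}\le Cj^{-d-1/4}$. By Lemma 5 the long lags contribute at most $CT(j)n^{(d-a)/2}$. Now (G1) gives (12).

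Suppose $f$ depends on finitely many parameters and all its parameter derivatives obey bounds of the same form. Then Sobolev embedding gives (12) with a supremum over any unit cube of parameters inside the norm.

Now run (3) on the sequence $y$ with a deterministic anchor $m$, and define
$$R^\ell_t(j)=\sum_{k>j}\frac{\partial h^\ell_t}{\partial y_{t-k+1}},\qquad\text{so that}\quad R^\ell_t(0)=-\partial_mh^\ell_t.$$
We prove by induction on $\ell$ that there is a uniformly bounded $\bar R^\ell_t$ with
$$R^\ell_t(j)=T(j)\bar R_t^\ell+O(j^{-d-\kappa})\qquad(j\ge1).\tag{13}$$
Errors are measured in every $L^q$, after a supremum over $m$ in a unit interval, uniformly in that interval.

For $\ell=0$ take $\bar R=0$. For $\ell\geq1$, the chain rule gives bounded matrices $A_t,A'_t$, independent of $j$, with
$$R_t^\ell(j)=A_tR_t^{\ell-1}(j)+A'_t\sum_kw_k\,\partial_2K_\ell(h_t^{\ell-1},h^{\ell-1}_{t-k+1})\,R^{\ell-1}_{t-k+1}\big((j-k+1)_+\big).$$
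The first term has the form (13) by induction.

In the terms $k\le j$, insert the induction hypothesis, replace $T(j-k+1)$ by $T(j)$, and extend the resulting sum to all $k$. The three errors are bounded by constants times
$$\sum_{k\le j}w_k(j-k+1)^{-d-\kappa},\qquad\sum_{k\le j}w_k\big(T(j-k+1)-T(j)\big),\qquad T(j)^2.$$
Splitting at $k=j/2$ shows that they are $O(j^{-d-\kappa})$, $O(j^{-2d})$ and $O(j^{-2d})$.

For the terms $k>j$, apply (12) to $f_s=\partial_2K_\ell(h,h_s^{\ell-1})R_s^{\ell-1}(0)$ with parameters $(h,m)$. Its hypotheses hold by (4). The estimate is uniform for $h$ in a compact set, so we may substitute $h=h^{\ell-1}_t$. This proves (13).

Finally, $\bar m_t$ is sub-Gaussian. Summing over the unit intervals that may contain it and using Cauchy–Schwarz, we see that (13) also holds for $R^D_{t-1}$ at $m=\bar m_t$. Since
$$\sum_{k>j}p_t(k)=T(j)\Big(1-\sum_i\partial_iG\Big)+U\cdot R^D_{t-1}(j),$$
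this tail equals $\theta_tT(j)+O(j^{-d-\kappa})$ in every $L^q$. Multiply the error by $j^{d+\kappa/2}$ and sum its $q$-th moments over $j$, with $q$ large. This gives $Y_t$. The range of $\theta_t$ follows from (9). ∎

**Step 4: Asymptotic Analysis**

**Lemma 8.** *The limit $\rho_s=\lim_{j\to\infty}j^{1-d}r(s+j,s)$ exists almost surely and in every $L^q$ with $q<\infty$. Moreover $\mathbb E\rho_s>0$.*

*Proof.* *Barriers.* Let $1-d\le e\le1-d/2$ and $t=s+j$, with $j$ large. We estimate
$$\sum_k(p_t(k)-\theta_tw_k)(b^e_{j-k}-b^e_j).$$
Put $\epsilon=j^{-\kappa/8}$ and $n=\lceil\epsilon j\rceil$. The range $k\le n$ contributes $O(\epsilon^{1-d}j^{-e-d})$. The range $j-n<k\le j$ contributes $O(\epsilon^{1-e}j^{-e-d})$. On each of the two remaining ranges, $b^e_{j-k}-b^e_j$ is monotone in $k$ and at most $n^{-e}$ in absolute value. Summation by parts and Lemma 7 bound their contribution by $CY_tn^{-e-d-\kappa/2}$. With $\delta=\kappa d/64$, equation (8) now gives
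$$\mathcal Lb^e_j=-\frac{\theta_t\gamma(e)}{d\,\zeta(\alpha)}\,j^{-e-d}+O(Y_t\,j^{-e-d-4\delta}).$$

Write $b=b^{1-d}$ and $\tilde b=b^{1-d+\delta}$. We have $\gamma(1-d)=0$ and $\gamma(1-d+\delta)<0$. Let $N_s$ be the least integer, above a large fixed constant, such that $Y_{s+j}\le j^\delta$ for all $j\ge N_s$. It has all moments, by Markov's inequality and a union bound. For $j\ge N_s$,
$$|\mathcal Lb_j|\le Cj^{-1-3\delta},\qquad\mathcal L\tilde b_j\ge cj^{-1-\delta}.\tag{14}$$
Hence $\mathcal L(2b-\tilde b)_j\le0$ for $j\geq N_s$, while $2b-\tilde b\ge b$. Comparison gives
$$r_j\le2(1+N_s)^{1-d}\,b_j.\tag{15}$$

*Existence of the limit.* Fix a realization. Let $\rho^-$ and $\rho^+$ be the lower and upper limits of $r_j/b_j$, and suppose $g=\rho^+-\rho^->0$. For each $n$, at least half of the sites in $(n,2n]$ have $r_j/b_j$ on the same side of $(\rho^++\rho^-)/2$. One side occurs for infinitely many $n$.

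Fix $\epsilon>0$. If that is the lower side, set $W=((\rho^++\epsilon)b-r)_+$. Otherwise set $W=(r-(\rho^--\epsilon)b)_+$. Taking the positive part changes finitely many entries, which changes $\mathcal LW_j$ by $O(j^{-1-d})$. In both cases,
$$\liminf_j\frac{W_j}{b_j}=\epsilon,\qquad\mathcal LW_j=O(j^{-1-3\delta}),\qquad\sum_{n<i\le2n}W_i\ge cgn^d,$$
the last for infinitely many $n$. Take such an $n$, sufficiently large. The constants $c,c_1$ below do not depend on $\epsilon$ or $n$.

For $3n\le j\le5n$, stop the walk when its index is at most $2n$. By Lemma 5,
$$W_j=\sum_{2n<v\le j}r(s+j,s+v)\Big[\sum_{i\le2n}p_{s+v}(v-i)W_i-\mathcal LW_v\Big]\ge cgn^{d-1},$$
because each bracket is at least $cg/n$.

To extend this bound to all larger $j$, put
$$V_j=(b_j+n^\delta\tilde b_j)\mathbf 1_{j\ge3n}+Mn^{d-1}\mathbf 1_{3n\le j\le5n}.$$
For $j>5n$, removing the entries below $3n$ lowers $\mathcal LV_j$ by at most $Cn^dj^{-1-d}$. The second term raises it by at least $cMn^dj^{-1-d}$. For a large constant $M$, (14) therefore gives $\mathcal LV_j\ge cj^{-1-\delta}$ for $j>5n$.

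For a small constant $c_1$, the sequence $W-c_1gV$ is nonnegative up to $5n$. For large $n$ it also satisfies $\mathcal L(W-c_1gV)_j\le0$ beyond $5n$. Comparison gives $W_j\ge c_1gb_j$ for all $j\geq 3n$, so $\epsilon\ge c_1g$. Since $\epsilon$ was arbitrary, this contradicts $g>0$.

Convergence in $L^q$ follows from (15). By stationarity and Lemma 5, $\sum_{i\le j}\mathbb Er_i\ge cj^d$. Hence $\mathbb E\rho_s>0$. ∎

**Step 5: Mutual Information Computation** Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. Put $\Psi_t=\varphi(\cdot-o_t)$ and $\Psi'_t=\varphi'(\cdot-o_t)$, so that $\mathbb E\Psi_t=\pi$ and $\mathbb E\Psi_t'=\pi'$. We regard these as elements of the Hilbert space $\mathcal H=L^2(dx/\pi(x))$.

We first show that
$$\|\Psi_t\|_{\mathcal H},\ \|\Psi'_t\|_{\mathcal H}\in L^{q_0}\quad\text{for some }q_0>2.\tag{16}$$
For this estimate rescale to $\sigma=1$. By (G1) and Lemma 5, $o_t$ has the law of $f(Z)$, where $Z$ is standard Gaussian and $f$ is $L$-Lipschitz. Fix $z$ and a small $\epsilon>0$. Let $v=|x-f(z)|$ and $\Lambda=L(\epsilon|z|+1)$. Restrict $\pi(x)=\mathbb E\varphi(x-f(Z))$ to the event $|Z-(1-\epsilon)z|\le1$. This gives
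$$\pi(x)\ge c\exp\Big(-\tfrac12((1-\epsilon)|z|+1)^2-\tfrac12(v+\Lambda)^2\Big).$$
Since $(v+\Lambda)^2\le\frac32v^2+3\Lambda^2$,
$$\int\frac{(1+v^2)e^{-v^2}}{\pi(x)}\,dx\le C\exp\Big(\tfrac12((1-\epsilon)|z|+1)^2+\tfrac32\Lambda^2\Big).$$
For small $\epsilon$ we have $(1-\epsilon)^2+3L^2\epsilon^2<1$. The right side then has a Gaussian moment of order greater than one, which proves (16). In particular $\mathcal J=\|\pi'\|_{\mathcal H}^2$ is finite. It is positive because a density is not constant.

Let $\pi_\tau$ be the density of $(y_0,y_\tau)$, and let $\mathcal F_t$ be generated by the noise up to time $t$. The conditional density of $y_\tau$ given $\mathcal F_0$ is
$$\mathbb E[\Psi_\tau\mid\mathcal F_0]=\mathbb E[\Psi_\tau\mid\mathcal F_{-1}]+\Xi,$$
which defines $\Xi$. The first term contributes $\mathbb E[\Psi_0\otimes\Psi_\tau]$ to $\pi_\tau$. The second contributes $\pi(x)\,\mathbb E[\Xi\mid y_0=x]$. By Jensen's inequality and (G1) in the variable $\xi_0$, its squared norm in $\mathcal H\otimes\mathcal H$ is at most
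$$\mathbb E\|\Xi\|^2\le\sigma^2\,\mathbb E\big[r(\tau,0)^2\|\Psi'_\tau\|^2\big].\tag{17}$$
By (15), (16) and Hölder's inequality, this is $O(\tau^{2d-2})$. Applying (G2) to the first contribution gives
$$\pi_\tau-\pi\otimes\pi=\sigma^2\sum_{i\ge1}\int_0^1\mathbb E\Big[r(0,-i)\,\Psi'_0\otimes r^u(\tau,-i)\,\Psi'^{\,u}_\tau\Big]du+O(\tau^{d-1})\tag{18}$$
in $\mathcal H\otimes\mathcal H$. A superscript $u$ means evaluation at $\xi^u$.

Divide the $i$-th expectation by $i^{d-1}(i+\tau)^{d-1}$. The result is uniformly bounded, by Hölder's inequality. As $i\to\infty$, Lemma 8 lets us replace the normalized responses by $\rho_{-i}$ and $\rho_{-i}^u$.

The variables $\rho_{-i}$, $\Psi'_0$ and $\Psi'_\tau$ are shifts of fixed functions of the noise. In the norms just used, they can be approximated by functions of finitely many coordinates near $-i$, $0$ and $\tau$. These three groups of coordinates of $(\xi,\xi')$ are independent once $i$ and $\tau$ are large. So as $\min(i,\tau)\to\infty$, the normalized expectation tends to
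$$\mathbb E[\rho_0\rho_0^u]\;\pi'\otimes\pi',$$
uniformly in $u$. Bounded values of $i$ contribute $O(\tau^{d-1})=o(\tau^{2d-1})$. Therefore
$$\pi_\tau-\pi\otimes\pi=B\tau^{2d-1}\big(\pi'\otimes\pi'+o(1)\big),\tag{19}$$
where
$$B=\sigma^2\int_0^1\mathbb E[\rho_0\rho^u_0]\,du\int_0^\infty v^{d-1}(1+v)^{d-1}\,dv.$$
The last integral is finite because $0<d<1/2$. The Hermite expansion of $\rho_0$ gives $\mathbb E[\rho_0\rho_0^u]\ge(\mathbb E\rho_0)^2$, so $B>0$. The same application of (G2), with $y_t$ in place of $\Psi_t$, gives $\mathrm{Cov}(y_0,y_\tau)\sim B\tau^{2d-1}$.

Finally let $\mathcal R=\pi_\tau/(\pi\otimes\pi)$. By (19), $(\mathcal R-1)/(B\tau^{2d-1})$ converges in $L^2(\pi\otimes\pi)$ to a function of norm $\mathcal J$. The mutual information is the integral of $\mathcal R\ln\mathcal R-\mathcal R+1$ against $\pi\otimes\pi$. This integrand lies between $0$ and $(\mathcal R-1)^2$, and is asymptotic to $(\mathcal R-1)^2/2$ as $\mathcal R\to1$. Uniform integrability gives
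$$I(\tau)\sim\tfrac12\mathcal J^2B^2\,\tau^{4d-2}.$$
Since $4d-2=-(6-4\alpha)$, Theorem 2 follows. ∎

## C Removing or Replacing the Symmetry

**Proof of Proposition 3** Among $n$ jumps of total length $j$, one has length at least $j/n$. So the convolution powers of $w$ satisfy $w^{*n}_j\le n^{1+\alpha}w_j$. For $t>s$ it follows that
$$|\partial x_t/\partial\xi_s|\le\sigma\sum_{n\ge1}\eta^nw^{*n}_{t-s}\le C(t-s)^{-\alpha}.$$
Estimate (16) used only a bound on $|\nabla o_t|$, so it holds uniformly in $t$, with $\mathcal H$ defined by the density of $x_t$. The decomposition behind (17) and (18) does not need stationarity. It bounds the square root of the $\chi^2$ divergence between the law of $(x_n,x_{n+\tau})$ and the product of its marginals by
$$C\sum_{i\ge0}(1+i)^{-\alpha}(i+\tau)^{-\alpha}\le C\tau^{-\alpha}.$$
Relative entropy is at most the $\chi^2$ divergence. ∎

**Proof of Proposition 4** Let $\chi$ be a smooth even cutoff that equals one on $[-\epsilon,\epsilon]$, vanishes outside $[-2\epsilon,2\epsilon]$, and satisfies $|\chi'|\le2/\epsilon$. Define
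$$G(z)=\arctan\frac{\sum_kw_k\,\chi(z_k)(\sin z_k-z_k)}{1+\sum_kw_k\,\chi(z_k)(\cos z_k-1)}.$$
This has the form (3) with $D=1$. Its gain is $O(\epsilon^2)$, which is below $\eta_\alpha$ for a small fixed $\epsilon$.

Suppose $|x_s|\le\epsilon/2$ for all $s<t$. Then $z_k=x_{t-k}-m_t$ satisfies $|z_k|\le\epsilon$ and $\sum_kw_kz_k=0$. So $m_t+G(z)$ is exactly the angle of $\sum_kw_k(\cos x_{t-k},\sin x_{t-k})$. The two models therefore agree until $|x_t|$ first exceeds $\epsilon/2$.

Since $G$ is odd, $\mathbb Ex_t=0$. Lemma 5 gives $|\nabla x_t|\le C\sigma$ with $C$ independent of $t$ and $\sigma$. By (G1), $\mathbb P(|x_t|>\epsilon/2)\le2e^{-c/\sigma^2}$. A union bound over $t\le n$ completes the proof. ∎
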